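\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CI}{\hat{\mathbb{C}}}
\newcommand{\err}{\mathrm{Error}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\del}{\backslash}

\begin{document}
\title{\bf The Price of Multiplicity in Conditional LOCO Inference\\ for Minipatch Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leave-one-covariate-out (LOCO) intervals are usually read for many features, after the trained model has been examined. This calls for coverage conditional on the training data. Data splitting provides it, with length of order $k^{-1/2}$ when $k$ of $N$ observations are withheld. Minipatch ensembles reach length $N^{-1/2}$ without splitting, but their coverage is marginal. We determine the price of having both properties for all $M$ features. If each minipatch uses $m$ features and is not too large, then, up to logarithms, $\sqrt{NM/m}$ withheld observations are necessary and sufficient for intervals as short as those from $N$ fresh test points, with no multiplicity correction. Between $\sqrt N$ and this threshold, the normal quantile must be replaced by $\sqrt{2\log\{NM/(mk^2)\}}$ to first order, and the constant $2$ is sharp. The upper bound comes from one randomly tilted holdout shared by all features. Its conditional coverage holds in finite samples, for every distribution, every learner with bounded scores, and null as well as signal features. The lower bound applies to every data-dependent choice of holdout.
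\end{abstract}

\section{Introduction}
Feature importance scores help practitioners understand and audit a trained model, and confidence intervals tell them which scores to trust. An audit rarely concerns one feature named in advance. The analyst inspects the model, ranks the features, and reports those that look interesting. An interval that covers on average over training sets may cover poorly on the training sets that lead to its being reported. Coverage \emph{conditional on the training data} protects against all such choices.

Two approaches are available for the leave-one-covariate-out (LOCO) importance of a trained model. LOCO-Split \citep{lei,rinaldo} withholds $k$ of the $N$ observations. It has conditional coverage, but its half-length is $z_{\alpha/2}\sigma_j/\sqrt k$, so precise inference takes much of the data away from training. LOCO-MP \citep{gan} trains an ensemble on random subsets of $n$ observations and $m$ features, called minipatches, and attains $z_{\alpha/2}\sigma_j/\sqrt N$ with nothing withheld. Its guarantee is asymptotic and marginal, as are those of its extensions to interactions and adaptive sampling \citep{little,cheng}. \citet{gan} leave three related questions open: inference conditional on the trained model under minimal assumptions, inference for the top features, and control of the false coverage rate.

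Selective inference offers alternatives to splitting, including carving, randomization and fission \citep{fst,tian,rasines,leiner}; see \citet{neufeld} for a review and \citet{kivaranovic} for bounds on interval length. The exact versions of these methods use a parametric model. The model-free versions are asymptotic and restrict the dimension or the selection rule \citep{tian,rasines,perry}. In our problem the distribution is arbitrary, $M$ may exceed $N$, and the $M$ targets are themselves produced by a black box.

In this paper, we ask how short the intervals can be if every feature must have conditional coverage and only about $k$ observations may be withheld. Write the half-length as $z\sigma_j/\sqrt N$. For minipatch ensembles and $\sqrt N\ll k\ll N$, the answer is
\begin{equation}\label{eq:law}
z\approx\begin{cases}
z_{\alpha/2}, & k\gg\sqrt{NM/m},\\[3pt]
\sqrt{2\log\Big(\dfrac Mm\cdot\dfrac N{k^2}\Big)}, & k\ll\sqrt{NM/m}.
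\end{cases}
\end{equation}
Corollary \ref{cor:law} gives the precise statement. Thus feature subsampling reduces the effective number of comparisons to $M/m$, and a well-chosen holdout divides that number by $k^2/N$. Ordinary splitting has $z=z_{\alpha/2}\sqrt{N/k}$, which is polynomially larger.

\paragraph{Contribution and Organization}
Section \ref{sec:method} constructs one holdout that yields a pivot for each of the $M$ scores. Section \ref{sec:general} proves finite-sample conditional coverage for any learner, which addresses the three questions above, and bounds all $M$ lengths at once. Section \ref{sec:mp} derives the upper bound in \eqref{eq:law} for arbitrary bounded base learners. Section \ref{sec:lower} proves the matching lower bound. All proofs are in the appendix.

\section{Conditional LOCO Inference via a Shared Holdout}\label{sec:method}

\paragraph{Background: LOCO feature importance.}
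Let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d.\ from $P$, and write $Pf=\int f\,dP$. From a training set $S\subset[N]$ and an independent random seed, a learner produces a predictor $\mu$ and reduced predictors $\mu_{\del j}$. The score and the importance of feature $j$ are
\begin{equation}\label{eq:target}
h_j(x,y)=\frac{\err(y,\mu_{\del j}(x))-\err(y,\mu(x))}{U},\qquad \Delta_j=Ph_j ,
\end{equation}
where $U$ is a known unit. We put $\sigma_j^2=P(h_j-\Delta_j)^2$. Coverage will need only the following condition.

\begin{assumption}[Bounded scores]\label{a:bdd}
For every training set and every $j$, $|h_j|\le 1/2$.
\end{assumption}

\paragraph{Background: conditional coverage.}
Let $\cF$ be generated by $S$, the training observations $Z_S$, and the learner's seeds. We require
\begin{equation}\label{eq:cond}
\bP(\Delta_j\in\CI_j\mid\cF)\ge1-\alpha\quad\text{almost surely, for every $j\in[M]$.}
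\end{equation}
This implies coverage given the fitted model. Conditioning on less cannot help in general, since a fitted model may store its training data.

\paragraph{Background: minipatch learning.}
A base learner, symmetric in its observations, is fitted on $(I,F)$ with $I\subset S$, $|I|=n$, $F\subset[M]$, $|F|=m$. Call the result $\mu_{I,F}$. The ensemble $\mu$ averages over all $(I,F)$, the reduced ensemble $\mu_{\del j}$ over those with $j\notin F$, and $\mu_{+j}$ over those with $j\in F$. One ensemble therefore supplies all $M$ scores. Remark \ref{rem:K} treats ensembles of $K$ random minipatches.

\subsection{One Holdout for All Features}
Suppose first that the score vector is a fixed function $g$. Draw a random $\lambda\in\bR^M$, hide it from the learner, and withhold observation $i$ with probability $a(1+\langle\lambda,g(Z_i)\rangle)$. Let $T$ be the withheld set. Given the retained data, the law of $\lambda$ depends on $P$ only through
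\[
(1+\langle\lambda,Pg\rangle)^{|T|}.
\]
So $\lambda$ can serve as a conditional test statistic for $Pg$.

The difficulty is the dimension. Keeping the withholding probability nonnegative for every possible score vector requires $\|\lambda\|_1\lesssim1$, which divides the available tilt among the $M$ features. We instead rely on cancellation among the random coordinates of $\lambda$, so that only $\|g\|_2$ matters, and clip the rare large values. Clipping destroys the pivot on a set of unknown probability. The withheld points themselves certify that this probability is negligible. When $k$ is too small to randomize every coordinate, we make $\lambda$ sparse. Finally, since LOCO scores are learned, we tilt by a pilot model and estimate the small difference between the final and pilot scores on an ordinary holdout.

The procedure takes holdout sizes $k$, $k_0$ and a radius $R\ge1$. Put
\[
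\ell=\log(NM),\quad \delta=\ell^{-2},\quad
\varepsilon=\min\Big\{1,\frac{k^2}{\ell^{14}NR^2}\Big\},\quad
\tau=\frac{\ell^{-4}}{1+R\sqrt\varepsilon},\quad \alpha'=\alpha-5e^{-\ell}.
\]
Let $f$ be the density on $[-\tau,\tau]$ proportional to $e^{-\ell^2|t|/\tau}$. Let $\pi$ be the law that equals $0$ with probability $1-\varepsilon$ and has density $f$ otherwise. Fix a partition of $[N]$ into $D_0,D_1,D_2,D_3$ with
\[
|D_0|=|D_1|=N_0=\lceil\delta N\rceil,\qquad |D_3|=k_0,\qquad |D_2|=\nu,\qquad a=k/\nu .
\]
We assume throughout that $\ell\ge2$, $k_0\ge2$, $0<a\le1/2$ and $\alpha'>0$. Write $[\,\cdot\,]$ for clipping to $[-2\delta,2\delta]$.

\begin{algorithm}[ht]
\caption{Conditional LOCO Inference for All Features}\label{algo}
\textbf{Input}: Data; learner; level $\alpha$; sizes $k,k_0$; radius $R$.
\begin{enumerate}
\item Train on $D_0$ to obtain pilot scores $h^0$. Let $c$ be their mean on $D_1$, and $g=h^0-c$.
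\item Draw $\lambda_1,\dots,\lambda_M$ independently from $\pi$. Put each $i\in D_2$ in $T$ independently with probability $d_\lambda(Z_i)$, where $d_\lambda=a(1+[\langle\lambda,g\rangle])$.
\item Train the final model on $S=D_0\cup D_1\cup(D_2\setminus T)$ to obtain scores $h$.
\item For each $j$:
\begin{enumerate}
\item Let $v_j=\sum_{r\ne j}\lambda_rg_r$. If $T=\emptyset$, or $|v_j(Z_i)|>\delta$ for some $i\in T$, set $\CI_j=\bR$ and skip (b)--(d).
\item Let $W_j(t)=\prod_{i\in D_2\setminus T}\{1-a-a[v_j(Z_i)+tg_j(Z_i)]\}$. For $|x|\le2$ define the law
$Q_{j,x}(dt)\propto(1+tx)^{|T|}W_j(t)\,\pi(dt)$.
Let $\mathcal X_j$ be the set of such $x$ for which $Q_{j,x}(t\ge\lambda_j)$ and $Q_{j,x}(t\le\lambda_j)$ both exceed $\alpha'/2$.
\item Let $\bar u_j$ and $\hat s_j^2$ be the sample mean and variance of $u_j=h_j-h_j^0$ on $D_3$, and
$b_j=\hat s_j\sqrt{2\ell/k_0}+10\ell/k_0+9\ell/|T|$.
\item Let $\CI_j$ be the convex hull of $\{c_j+\bar u_j+x+e: x\in\mathcal X_j,\ |e|\le\delta|x|+b_j\}$.
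\end{enumerate}
\end{enumerate}
\textbf{Output}: The final model and $\CI_1,\dots,\CI_M$.
\end{algorithm}

For minipatch learning, Algorithm \ref{algo} fits two ensembles, whatever the value of $M$. The remaining work consists of averages and one-dimensional integrals.

\subsection{Hypothesis Testing and Connections to Post-selection Inference}
The null hypothesis $\mathcal H_0:\Delta_j\le0$ is a random event. \citet{gan} control the probability that such a null holds and is rejected, and ask about the conditional version. Since $\mathcal H_0\in\cF$, property \eqref{eq:cond} shows that rejecting when $\CI_j\subset(0,\infty)$ satisfies $\bP(\text{reject}\mid\mathcal H_0)\le\alpha$. If a list of features is chosen from the model or its training data by any rule, the expected fraction of the listed intervals that miss is at most $\alpha$. This is false coverage rate control \citep{by}. Tuning and adaptive sampling count as part of the learner.

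Several ingredients have precedents. Randomizing and then conditioning follows \citet{tian} and \citet{fst}. Outcome-dependent subsampling from a pilot fit is used by \citet{fh} to save computation. Evaluating a model through its difference from a pilot appears in \citet{mhammedi}. The gain from replacing an $\ell_1$ constraint by an $\ell_2$ constraint resembles that of the Gaussian mechanism in differential privacy \citep{dwork}.

\section{Coverage and Length of the Confidence Intervals}

\paragraph{Notation}
We write $|\CI_j|$ for the length of $\CI_j$, and $\phi,\Phi$ for the standard normal density and distribution function. Limits are taken as $N\to\infty$ with $\alpha$ fixed. The distribution, the learner and all sizes may change with $N$. Each $o(1)$ is a deterministic sequence, and $C$ is a constant that may change between occurrences.

\subsection{Guarantees for Arbitrary Learners}\label{sec:general}

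\begin{theorem}[Conditional coverage]\label{thm:cover}
Under Assumption \ref{a:bdd}, Algorithm \ref{algo} satisfies \eqref{eq:cond} for every $P$, every learner and every $R\geq1$.
\end{theorem}

The theorem needs neither stability nor a lower bound on $\sigma_j$. In particular, vanishing variance at null features does not affect coverage. Two further conditions control length.

\begin{assumption}[Holdout sizes]\label{a:size}
$\ell=N^{o(1)}$ and $\ell^7\sqrt N\le k\le k_0\le N/\ell^2$.
\end{assumption}

\begin{assumption}[Radius of the score vector]\label{a:R}
$R^2\le NM$ and, with probability tending to one, $\|h^0(Z_i)\|_2\le R/2$ for all $i\in D_1\cup D_2$.
\end{assumption}

Assumption \ref{a:R} always holds with $R=\sqrt M$. Let $s_j^2=P(h_j-h_j^0)^2$ and
\begin{equation}\label{eq:z}
z^*=\begin{cases}z_{\alpha/2},&k\ge\ell^7R\sqrt N,\\
\sqrt{2\log(\ell^{18}NR^2/k^2)},&k<\ell^7R\sqrt N.\end{cases}
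\end{equation}

\begin{theorem}[Length]\label{thm:length}
Under Assumptions \ref{a:bdd}--\ref{a:R}, with probability tending to one, $|T|=(1+o(1))k$ and, for all $j\in[M]$,
\[
\frac{|\CI_j|}2\le(1+o(1))\frac{z^*\sigma_j}{\sqrt N}
+C\min\Big\{\frac{\ell^6R}{k},\frac1{\ell\sqrt N}\Big\}+Cs_j\sqrt{\frac{\ell}{k_0}} .
\]
\end{theorem}

The training set is no longer an i.i.d.\ sample. The next result limits the effect on prediction.

\begin{prop}[Effect on training]\label{prop:iid}
Under Assumptions \ref{a:bdd} and \ref{a:size}, for large $N$, every $N'$ and every measurable set $\mathcal E$ of samples of size $N'$,
\[
\bP(|S|=N',\,Z_S\in\mathcal E)\le e^{k^2/N}P^{N'}(\mathcal E)^{1/2}.
\]
\end{prop}

For example, suppose that on $N'$ i.i.d.\ points a learner has excess risk at most $(D+t)/N'$ with probability $1-e^{-t}$, for every $t$. On $S$, its excess risk is then $O((D+k^2/N)/N)$ with probability tending to one. The tilt costs at most the order of $k^2/N$ degrees of freedom.

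\subsection{Minipatch Ensembles: the Effective Number of Features}\label{sec:mp}
Both kinds of subsampling now play a role. Subsampling features bounds $R$, and subsampling observations bounds $s_j$. Put $J=M/m$.

\begin{assumption}[Error function and base learner]\label{a:mp}
Base predictions lie in a Euclidean ball of radius $B$ about the origin, on which $\err(y,\cdot)$ is $L$-Lipschitz. Also $m/M\le\gamma$ for a constant $\gamma<1$.
\end{assumption}

Call the error function \emph{smooth} if its gradient is $(L/B)$-Lipschitz on this ball. After enlarging $L$, this includes squared error with bounded responses. It also includes the classification error $1-[\mu(x)]_y$ used by \citet{gan}. Set $\Gamma=1$ in the smooth case and $\Gamma=J$ otherwise. The change in error from removing a feature is at most $2LB/J$, so we take $U=8LB/J$ in \eqref{eq:target}.

\begin{theorem}[Minipatch ensembles]\label{thm:mp}
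Suppose that Assumptions \ref{a:size} and \ref{a:mp} hold and that
\begin{equation}\label{eq:n}
\ell\,\Gamma^2nk^2=o(Nk_0).
\end{equation}
Then Assumptions \ref{a:bdd} and \ref{a:R} hold with $R^2=J/(1-\gamma)$. With probability tending to one, $\max_js_j\le C\Gamma\sqrt n\,k/N$ and
\[
|\CI_j|/2\le\{(1+o(1))z^*\sigma_j+o(1)\}/\sqrt N\qquad\text{for all }j\in[M].
\]
\end{theorem}

Up to logarithms, withholding $\sqrt{NJ}+\Gamma^2nJ$ observations gives $z^*=z_{\alpha/2}$. If $m$ is a fixed fraction of $M$, this is $\sqrt N+n$, and the number of features enters only through logarithms. The range $n=o(\sqrt N)$, in which \citet{gan} allow arbitrary bounded base learners, then needs about $\sqrt N$ withheld points for all features together.

\begin{remark}[Finitely many minipatches]\label{rem:K}
Suppose each ensemble uses $K$ random minipatches, and $\mu_{\del j}$ averages those that omit $j$. If some feature lies in all of them, or in more than $2K/J$, report $\bR$. This check depends only on the seeds, so Theorem \ref{thm:cover} holds for every $K$. Theorem \ref{thm:mp} holds when $K\ge\ell^2J^2(N+M)$; see Appendix \ref{app:mp}.
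\end{remark}

\subsection{Optimality}\label{sec:lower}
We now allow any procedure. It may choose the training set from all the data by any randomized rule, and may use all the data to form its intervals.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha<1/2$, $\ell=N^{o(1)}$, $\sqrt N\le k\le N/\ell^3$, and $\beta:=\ell^4k^2/(NJ)\to0$. There are a base learner and a smooth error function satisfying Assumption \ref{a:mp}, and a family of distributions, with the following property. Suppose a procedure satisfies \eqref{eq:cond} throughout the family, and withholds at most $k$ observations with probability tending to one, uniformly over the family. Then under some member of the family, with probability at least $1/2-\alpha-o(1)$, some feature with $\sigma_j\ge1/20$ has
\[
|\CI_j|/2\ge(1-o(1))\sqrt{2\log(1/\beta)}\;\sigma_j/\sqrt N .
\]
\end{theorem}

The proof shows that the expected number of such features is at least a constant multiple of $J$. No bounded multiplier is therefore possible when $k=o(\sqrt{NJ}/\ell^2)$. Substituting polynomial rates into Theorems \ref{thm:mp} and \ref{thm:lower} gives \eqref{eq:law}.

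\begin{cor}[The price of multiplicity]\label{cor:law}
Let $M\le N^{O(1)}$, $M/m=N^{\zeta+o(1)}$ and $k=k_0=N^{b+o(1)}$ with $1/2<b<1$. Let Assumption \ref{a:mp} hold with a smooth error function, and let $n=o(N/(\ell k))$.
\begin{enumerate}
\item[(a)] If $2b>1+\zeta$, Algorithm \ref{algo} attains the multiplier $z_{\alpha/2}$.
\item[(b)] If $2b<1+\zeta$, it attains $(1+o(1))\sqrt{2(1+\zeta-2b)\log N}$. No conditionally valid procedure that withholds $O(k)$ observations attains a smaller leading constant for all base learners and distributions.
\end{enumerate}
\end{cor}

\section{Discussion}
Conditional coverage for every feature of a minipatch ensemble requires far less withheld data than splitting suggests. The amount is governed by the fraction of features in a minipatch. Below the threshold, the multiplier agrees to first order with the adjustment of \citet{by} for $k^2/N$ selections among $M/m$ parameters. The lower bound explains why: deleting $k$ observations can appreciably move only about $k^2/N$ independent sample means.

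The results have limits. Coverage holds in finite samples, but the length bounds are asymptotic. We have not optimized the powers of $\ell$ or run simulations, and the stated tuning is not intended for moderate $N$. The threshold is located only up to logarithms. For features with very small $\sigma_j$, the additive terms in Theorem \ref{thm:length} can dominate. The tilt also blurs rankings computed from the training set, as other forms of randomized selection do. Finally, we do not know whether the extra holdout that \eqref{eq:n} requires for large minipatches is necessary.

\appendix
\section{Proofs}
Throughout, $|g_j|\le1$, $|u_j|\le1$, $\tau\le\delta\le1/4$, and $a/2\le d_\lambda\le3a/2\le3/4$.

\subsection{Proof of Theorem \ref{thm:cover}}
Fix $j$. Since $\Delta_j=c_j+Pg_j+Pu_j$, we treat the last two terms separately.

\paragraph{The correction $Pu_j$.}
We use Theorem 4 of \citet{maurer}. For $q\geq2$ i.i.d.\ variables in $[0,1]$ with sample variance $\hat s^2$, the mean exceeds the sample mean by more than $\hat s\sqrt{2\ell/q}+7\ell/\{3(q-1)\}$ with probability at most $2e^{-\ell}$. Given $\cF$, the function $u_j$ is fixed and $Z_{D_3}$ is i.i.d.\ from $P$. Rescaling and using both tails gives
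\begin{equation}\label{eq:eb}
|Pu_j-\bar u_j|\le\hat s_j\sqrt{2\ell/k_0}+10\ell/k_0
\end{equation}
with conditional probability at least $1-4e^{-\ell}$.

\paragraph{The pilot term $Pg_j$.}
Condition on $\cF$ and on $(\lambda_r)_{r\ne j}$. This fixes $g$, $v_j$, $W_j$ and $T$. We may assume $T\neq\emptyset$. By Bayes' formula, the conditional law of $(\lambda_j,Z_T)$ is proportional to
\begin{equation}\label{eq:bayes}
\pi(dt)\,W_j(t)\prod_{i\in T}\big(1+[v_j(z_i)+tg_j(z_i)]\big)P(dz_i).
\end{equation}
Let $G=\{z:|v_j(z)|\le\delta\}$ and $\chi=P(G^c)$. The interval can miss only on the event $E=\{Z_i\in G\text{ for all }i\in T\}$.

Suppose first that $\chi>3\ell/|T|$ or $\chi=1$. Given $\lambda_j$ as well, the withheld points are i.i.d.\ with density at least $1/3$ with respect to $P$. So $E$ has probability at most $(1-\chi/3)^{|T|}\le e^{-\ell}$ in the first case, and probability zero in the second.

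Otherwise put
\[
A=P\{(1+v_j)\ind_G\}>0,\qquad x^*=P(g_j\ind_G)/A .
\]
Then $|x^*|\le(1-\delta)^{-1}\le2$. No clipping occurs on $G$ for any $|t|\le\tau$. Integrating \eqref{eq:bayes} over $G^{|T|}$ therefore gives
\[
A^{|T|}(1+tx^*)^{|T|}W_j(t)\,\pi(dt).
\]
Hence, given $E$, the law of $\lambda_j$ is exactly $Q_{j,x^*}$. Each of the two tail probabilities in step 4(b) is a valid $p$-value, so $E\cap\{x^*\notin\mathcal X_j\}$ has probability at most $\alpha'$. Moreover $|A-1|\le\chi+\delta$, so
\[
|Pg_j-x^*|\le\chi+|x^*||A-1|\le\delta|x^*|+3\chi\le\delta|x^*|+9\ell/|T| .
\]
Thus $\Delta_j\in\CI_j$ whenever $x^*\in\mathcal X_j$ and \eqref{eq:eb} holds.

Averaging over $(\lambda_r)_{r\ne j}$, the miscoverage given $\cF$ is at most $\max\{\alpha',e^{-\ell}\}+4e^{-\ell}\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:length}}
Assumption \ref{a:size} gives $\nu=(1-o(1))N$ and $a=O(\ell^{-2})$. Also $z^*=O(\sqrt\ell)$. Let $\sigma_j^0$ be the standard deviation of $h_j^0$ under $P$, and define
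\[
\xi_j=\sigma_j^0\sqrt{\frac{\ell^3}N}+\frac{\ell^3}N,\qquad
\hat x_j=\frac a{|T|}\sum_{i\in D_2\setminus T}\frac{g_j(Z_i)}{1-d_\lambda(Z_i)},\qquad
V_j^0=a^2\sum_{i\in D_2\setminus T}g_j(Z_i)^2 .
\]

\paragraph{Step 1: a good event.}
We claim that, with probability tending to one, the following hold for all $j$:
\begin{enumerate}
\item[(i)] $|T|=(1+o(1))k$ and $|\lambda_j|\le\tau/2$;
\item[(ii)] $|v_j(Z_i)|\le\delta$ for all $i\in D_2$;
\item[(iii)] $|\hat x_j|\le C\xi_j$ and $\sqrt{V_j^0}\le k\nu^{-1/2}\big(\sigma_j^0+C\sqrt{\ell^3/N}\big)$;
\item[(iv)] $\hat s_j\le C\big(s_j+\sqrt{\ell/k_0}\big)$.
\end{enumerate}
Given the data, the pilot and $\lambda$, the size $|T|$ has mean within $2\delta k$ of $k$ and variance at most $2k$. Also $\bP(|\lambda_j|>\tau/2)\le e^{-\ell^2/2}$. Chebyshev's inequality and a union bound give (i).

On the event in Assumption \ref{a:R}, $\|g(Z_i)\|_2\le R$. Given the data and the pilot, $v_j(Z_i)$ is a sum of independent centered terms, each bounded by $\tau\le\ell^{-4}$, with total variance at most $\varepsilon\tau^2R^2\le\ell^{-8}$. For large $N$, Bernstein's inequality bounds the probability of $|v_j(Z_i)|>\ell^{-2}$ by $2e^{-\ell^2}$. There are at most $e^\ell$ pairs $(i,j)$, which gives (ii).

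For the rest we use two consequences of Bernstein's inequality. For $q$ i.i.d.\ copies of a variable with $|\eta|\le4$, outside an event of probability $Ce^{-2\ell}$,
\[
|\bar\eta-\bE\eta|\le C\Big(\sqrt{\frac{\ell\,\mathrm{Var}\,\eta}q}+\frac\ell q\Big),\qquad
\Big(\frac1q\sum_i\eta_i^2\Big)^{1/2}\le(\bE\eta^2)^{1/2}+C\sqrt{\frac\ell q}.
\]
The first, applied on $D_1$, gives $|Pg_j|\le C\xi_j$. Hence $(Pg_j^2)^{1/2}\le\sigma_j^0+C\sqrt{\ell^3/N}$. Given $g$ and $\lambda$, the variables $\ind(i\notin T)g_j(Z_i)/(1-d_\lambda(Z_i))$, $i\in D_2$, are i.i.d., with mean $Pg_j$ and second moment at most $4Pg_j^2$. Their average is $|T|\hat x_j/k$, so $|\hat x_j|\le C\xi_j$. The second inequality, applied to $g_j$ on $D_2$ and to $u_j$ on $D_3$, gives the remaining bounds. A union bound over $j$ proves the claim.

\paragraph{Step 2: the shape of $Q_{j,x}$.}
Work on the good event, fix $j$, and drop it from the notation. In particular, $\lambda$ now denotes $\lambda_j$. For $0\le z=O(\sqrt\ell)$, put
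\[
V=\max\{V^0,\ell^2/\tau^2\},\qquad w=\Big(1+\frac1\ell\Big)\frac{z\sqrt V+3\ell^2/\tau}{|T|}.
\]
We will show that $\mathcal X\subset[\hat x-w,\hat x+w]$ for a suitable $z$. We treat the left endpoint; the right one follows by changing the signs of $g$, $t$ and $x$.

For $x'>x$, the ratio $(1+tx')/(1+tx)$ increases in $t$. So $Q_x(t\ge\lambda)$ is nondecreasing in $x$. It suffices to reject $x=\hat x-w$, and we may assume $x\ge-2$.

Let $\psi(t)=f(t)W(t)(1+tx)^{|T|}$. By (ii), no clipping occurs in $W$. Thus $(\log W)'(\lambda)=-|T|\hat x$ and
\begin{equation}\label{eq:curv}
V^0\le-(\log W)''(t)\le(1-2a)^{-2}V^0\qquad(|t|\le\tau).
\end{equation}
Also $(\log f)'\le\ell^2/\tau$ almost everywhere, and $x/(1+tx)\le x+2\tau x^2$. We have $\hat x^2\le C\ell^3/N$ and $\ell^6/N\le w\le3$. So for large $N$,
\[
2\tau x^2\le4\ell^{-4}(\hat x^2+w^2)\le w/(\ell+1).
\]
Combining these facts with the definition of $w$,
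\[
(\log\psi)'(t)\le-z\sqrt V-2\ell^2/\tau+(\log W)'(t)-(\log W)'(\lambda).
\]
Now use \eqref{eq:curv} and $(V-V^0)|t-\lambda|\le2\ell^2/\tau$, and integrate from $\lambda$. With $y=\sqrt V(t-\lambda)$,
\begin{equation}\label{eq:shape}
\frac{\psi(t)}{\psi(\lambda)}\le e^{-zy-y^2/2}\quad(t\ge\lambda),\qquad
\frac{\psi(t)}{\psi(\lambda)}\ge e^{-zy-(1+Ca)y^2/2}\quad(t\le\lambda).
\end{equation}
By (i), the support of $f$ includes the range $-\ell/2\le y\le0$. It therefore includes $-z-\sqrt\ell\le y\le0$, on which $ay^2=o(1)$. Hence
\[
I_+:=\int_\lambda^\tau\psi\le\frac{\psi(\lambda)}{\sqrt V}\frac{1-\Phi(z)}{\phi(z)},\qquad
I_-:=\int_{-\tau}^\lambda\psi\ge(1-o(1))\frac{\psi(\lambda)}{\sqrt V}\frac{\Phi(z)}{\phi(z)} .
\]

\paragraph{Step 3: the choice of $z$.}
On the scale of $I_\pm$, the atom of $Q_x$ at zero has mass $(1-\varepsilon)\psi(0)/(\varepsilon f(0))$. It belongs to the upper tail only if $\lambda\le0$, and then $\psi(0)\le\psi(\lambda)$ by \eqref{eq:shape}. Since $f(0)\ge1/(2\tau)$,
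\begin{equation}\label{eq:tail}
Q_x(t\ge\lambda)\le(1+o(1))\{1-\Phi(z)\}+C\,\frac{1-\varepsilon}{\varepsilon}\,\tau\sqrt V\,e^{-z^2/2}.
\end{equation}
If $\varepsilon=1$, this is at most $\alpha'/2$ for some $z=z_{\alpha/2}+o(1)$.

If $\varepsilon<1$, then $\tau\le\ell^{-4}/(R\sqrt\varepsilon)=\ell^3\sqrt N/k$. As $V^0\le k^2/\nu$, we get $\tau\sqrt V\le2\ell^3$. Take $z=z^*$, so that $e^{-z^2/2}=\varepsilon\ell^{-4}$. Both terms of \eqref{eq:tail} then tend to zero. In either case $x$ is rejected with $z=(1+o(1))z^*$.

\paragraph{Step 4: the length.}
By (ii), step 4(a) does not return $\bR$. So $|\CI|/2\le w+\delta(|\hat x|+w)+b_j$. From (i), (iii) and (iv),
\[
w\le(1+o(1))\frac{z^*\sigma^0}{\sqrt N}+\frac{C\ell^2}{\tau k},\qquad
\delta|\hat x|\le\frac{C\sigma^0}{\sqrt{\ell N}}+\frac{C\ell}N,\qquad
b_j\le Cs_j\sqrt{\frac\ell{k_0}}+\frac{C\ell}k .
\]
Further, $\sigma^0\le\sigma_j+s_j$ and $z^*/\sqrt N\le C\sqrt{\ell/k_0}$. Finally,
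\[
\frac{\ell^2}{\tau k}=\frac{\ell^6(1+R\sqrt\varepsilon)}k\le2\min\Big\{\frac{\ell^6R}k,\frac1{\ell\sqrt N}\Big\}.
\]
None of the constants or $o(1)$ terms depends on $j$. \qed

\subsection{Proof of Proposition \ref{prop:iid}}
Given $Z_{D_0\cup D_1}$, the pilot, $\lambda$ and $T$, the retained points of $D_2$ are i.i.d.\ with $P$-density $r=(1-d_\lambda)/(1-Pd_\lambda)$. This density does not depend on $T$. Since $|d_\lambda-a|\le2a\delta$ and $1-Pd_\lambda\ge1/4$, we have $Pr^2\le1+64a^2\delta^2$.

Let $Z_1',\dots,Z_{N'}'$ be i.i.d.\ from $P$. Compute $r$ from the first $2N_0$ of them, an independent seed and an independent $\lambda$. Bounding the conditional probability of $|S|=N'$ by one, and applying Cauchy--Schwarz,
\[
\bP(|S|=N',Z_S\in\mathcal E)\le\bE\Big[\ind_{\mathcal E}(Z')\prod_{i>2N_0}r(Z_i')\Big]
\le P^{N'}(\mathcal E)^{1/2}e^{32\nu a^2\delta^2}.
\]
The exponent equals $32k^2/(\nu\ell^4)$, which is at most $k^2/N$ for large $N$. \qed

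\subsection{Proof of Theorem \ref{thm:mp} and Remark \ref{rem:K}}\label{app:mp}
Condition \eqref{eq:n} implies $n\le N_0$ for large $N$, so both ensembles are defined.

\paragraph{Bounding the scores.}
We have $\mu_{\del j}-\mu=(\mu_{\del j}-\mu_{+j})/J$, which gives $|h_j|\le1/4$.

The $\ell_2$ bound is the stability argument of \citet{soloff} applied to features; see also \citet{ma}. Fix $x$, let $\mu_F$ be the average of $\mu_{I,F}(x)$ over $I$, and put $p=1/J$. For uniform $F$,
\[
\mu_{\del j}(x)-\mu(x)=-\frac{\bE_F[\{\ind(j\in F)-p\}\mu_F]}{1-p}.
\]
The covariance matrix of the $M$ indicators has largest eigenvalue $p(1-p)M/(M-1)$. Bessel's inequality, applied to each coordinate of $\mu_F$, gives
\[
\sum_j\|\mu_{\del j}(x)-\mu(x)\|^2\le\frac p{1-p}\,\frac M{M-1}B^2\le\frac{2B^2}{J(1-\gamma)} .
\]
Hence $\|h\|_2^2\le R^2/32$ for every training set and every test point.

\paragraph{Bounding $s_j$.}
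The score $h_j$ is a $C\Gamma/B$-Lipschitz function of $(\mu_{\del j}(x),\mu_{+j}(x))$. For $\Gamma=J$ this is immediate. In the smooth case it follows from
\[
h_j=\frac1{8LB}\int_0^1\big\langle\nabla\err\big(y,\mu+t(\mu_{\del j}-\mu)\big),\ \mu_{\del j}-\mu_{+j}\big\rangle\,dt .
\]
On $N'$ i.i.d.\ points, each of the $2M$ functions $\mu_{\del j},\mu_{+j}$ is a U-statistic $\mathcal U$ of order $n$. Its kernel takes values in the Hilbert space $L^2(P)$ and has norm at most $B$. Its mean $\bar{\mathcal U}$ does not depend on $N'$.

For $q$ independent centered Hilbert-space variables of norm at most $2B$, the norm of the average exceeds $t$ with probability at most $2e^{-qt^2/(8B^2)}$ \citep[Theorem 3.5]{pinelis}. A U-statistic is an average, over permutations, of means of $\lfloor N'/n\rfloor$ independent kernel values \citep{hoeffding}. The triangle inequality for the sub-Gaussian norm therefore gives
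\[
P^{N'}\big(\|\mathcal U-\bar{\mathcal U}\|>CB\sqrt{nt/N'}\big)\le2e^{-t}\qquad(t>0).
\]
For the pilot, take $N'=N_0$ and $t=2\ell$. For the final ensemble, take $t=8k^2/N$, apply Proposition \ref{prop:iid}, and sum over $N/2\le N'\le N$. The resulting failure probability is at most
\[
2N\sqrt M\,e^{-3k^2/N}+\bP(|S|<N/2)\to0 .
\]
Since $k^2\ge\ell^3N$, all these functions, for both ensembles, lie within $CB\sqrt n\,k/N$ of their means with probability tending to one. Thus $\max_js_j\le C\Gamma\sqrt n\,k/N$. By \eqref{eq:n}, the last term in Theorem \ref{thm:length} is $o(N^{-1/2})$. This proves the theorem.

\paragraph{Finite $K$.}
If feature $j$ lies in a fraction $\hat p_j<1$ of the minipatches, then $|h_j|\le J\hat p_j/4$. So the check in Remark \ref{rem:K} enforces Assumption \ref{a:bdd}.

Let $K\ge\ell^2J^2(N+M)$. By Chernoff's bound, with probability tending to one the check passes and each feature is omitted by at least $(1-\gamma)K/2$ minipatches. Given which minipatches omit $j$, these are i.i.d.\ uniform among such minipatches. Apply Pinelis's inequality at each sample point and in $L^2(P)$, and take a union bound. All scores then differ from those of the complete ensembles by $O(J\sqrt{\ell/K})=o((N+M)^{-1/2})$. This changes $\|h^0(Z_i)\|_2$ by $o(1)$ and $s_j$ by $o(N^{-1/2})$, so both bounds above persist. \qed

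\subsection{Proof of Theorem \ref{thm:lower}}
In this proof, $T=[N]\setminus S$ denotes the whole withheld set. The assumptions give $J\to\infty$ and $\beta\ge e^{-\ell}$.

\paragraph{Step 1: the ensemble.}
Let $J_0=\lfloor J/4\rfloor$ and $p\in(0,1)^{J_0}$. Features $j\le J_0$ are independent signs, equal to $+1$ with probability $p_j$. The next $J_0$ features are their negatives, and all others are zero. Take $Y=1$ and absolute error, which equals $1-\hat y$ on $[-1,1]$. Thus $L=B=1$. The base learner predicts the nonzero coordinate of $x_F$ if there is exactly one, and predicts zero otherwise.

The features sum to zero, so $\mu(x)=0$ and $\mu_{\del j}(x)=-\theta x_j$ for $j\le J_0$. Here $\theta$ is the probability, given $j\notin F$, that $F$ contains one specified other nonzero feature and no further one. By a union bound,
\[
\theta\ge\frac m{M-1}\Big(1-\frac{(2J_0-2)(m-1)}{M-2}\Big)\ge\frac1{2J}.
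\]
With $\kappa=J\theta/8\ge1/16$, we obtain
\[
h_j=\kappa x_j,\qquad \Delta_j=\kappa(2p_j-1),\qquad \sigma_j=2\kappa\sqrt{p_j(1-p_j)} .
\]
Let $C_j$ be the interval for $p_j$ that corresponds to $\CI_j$. From now on, draw the $p_j$ independently and uniformly from $(0,1)$, and draw the index $j$ independently and uniformly from $[J_0]$.

\paragraph{Step 2: no holdout moves many means.}
Let $t_j$ be the number of $+1$'s in column $j$, and $\Lambda=\sqrt N/\ell$. Say that a set $T$ \emph{moves} $j$ if
\[
\Big|\sum_{i\in T}\{\ind(X_{ij}=1)-t_j/N\}\Big|>\Lambda .
\]
Given the totals $(t_j)$, the columns are independent and uniformly permuted. By Hoeffding's inequality for sampling without replacement \citep{hoeffding}, a fixed $T$ with $|T|\le k$ moves a given column with probability at most $2e^{-2\Lambda^2/k}$.

Note that $\Lambda^2/k\ge\ell\ge\log(2J_0)$, and that there are at most $(N+1)^k\le e^{k\ell}$ such sets. Let $r=\lceil2\ell^3k^2/N\rceil$. The probability that some such set moves at least $r$ columns is at most
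\[
e^{k\ell}\big(2J_0e^{-2\Lambda^2/k}\big)^r\le e^{k\ell-r\Lambda^2/k}\le e^{-k\ell}\le1/J_0 .
\]
Therefore, however $T$ is chosen,
\begin{equation}\label{eq:moves}
\bP(|T|\le k,\ T\text{ moves }j)\le(r+1)/J_0\le C\beta/\ell=o(\beta).
\end{equation}

Let $\tilde t$ be the integer nearest to $N$ times the fraction of $+1$'s in column $j$ of the \emph{training} set, and put $\tilde p=\tilde t/N$. Define
\[
E=\{|T|\le k,\ 1/4\le\tilde p\le3/4\},\qquad E_0=E\cap\{T\text{ does not move }j\}.
\]
If $|T|\le k$ and $T$ does not move $j$, then $|\tilde t-t_j|\le3\Lambda$. Under our prior, $t_j$ is uniform on $\{0,\dots,N\}$. Hence $\bP(E_0)\to1/2$, while $\bP(E\setminus E_0)=o(\beta)$ by \eqref{eq:moves}.

\paragraph{Step 3: posterior tails.}
Given $j$, all the data and the procedure's randomness, $p_j$ has density $q_{t_j}$, where
\[
q_t(y)=(N+1)\binom Nt y^t(1-y)^{N-t}\le(N+1)e^{-2N(y-t/N)^2}.
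\]
Let $p^+$ and $p^-$ be the upper and lower $\beta$-quantiles of $q_{\tilde t}$. They depend only on $j$ and the training set.

Work on $E_0$, and consider the window $|y-\tilde p|\le3\sqrt{\ell/N}$. Outside it, both $q_{t_j}$ and $q_{\tilde t}$ have mass at most $(N+1)e^{-8\ell}=o(\beta)$. Inside it, for $t$ between $t_j$ and $\tilde t$,
\[
\frac{q_{t+1}(y)}{q_t(y)}=\frac{(N-t)y}{(t+1)(1-y)}=1+O\big(\sqrt{\ell/N}\big).
\]
Multiplying at most $3\Lambda$ such ratios gives $q_{t_j}/q_{\tilde t}=1+o(1)$ on the window. So on $E_0$, each of the events $\{p_j\ge p^+\}$ and $\{p_j\le p^-\}$ has posterior probability $(1+o(1))\beta$.

On the window, Taylor's theorem also gives
\[
\log q_{\tilde t}(y)=\log q_{\tilde t}(\tilde p)-\frac{N(y-\tilde p)^2}{2\tilde p(1-\tilde p)}+O\big(\ell^{3/2}N^{-1/2}\big).
\]
Thus $q_{\tilde t}$ is $1+o(1)$ times a normal density there, and that normal law also has mass $o(\beta)$ outside the window. Since $\beta\to0$,
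\begin{equation}\label{eq:quant}
\frac{p^+-p^-}2=(1+o(1))\sqrt{2\log(1/\beta)}\sqrt{\frac{\tilde p(1-\tilde p)}N}.
\end{equation}

\paragraph{Step 4: using conditional coverage.}
For fixed $p$ and $j$, the event $E^+=E\cap\{p_j\ge p^+\}$ belongs to $\cF$. Apply \eqref{eq:cond} and average over $p$ and $j$. With Steps 2 and 3,
\[
\bP(E^+,\ p_j\notin C_j)\le\alpha\,\bP(E^+)\le\alpha\{(1+o(1))\beta\,\bP(E_0)+o(\beta)\}.
\]
On the other hand, $E_0\cap\{\sup C_j<p^+\}$ is determined by $j$, the data and the procedure's randomness. On this event the interval misses whenever $p_j\ge p^+$. So
\[
\bP(E^+,\ p_j\notin C_j)\ge(1-o(1))\beta\;\bP(E_0,\ \sup C_j<p^+).
\]
It follows that $\bP(E_0,\sup C_j<p^+)\le\alpha/2+o(1)$. The same argument applies to $\inf C_j>p^-$. Therefore
\[
\bP\big(E_0,\ |C_j|\ge p^+-p^-\big)\ge1/2-\alpha-o(1).
\]

On $E_0$, except with probability $o(1)$, $p_j$ lies in the window. Then $\sigma_j\ge1/20$ and $\tilde p(1-\tilde p)=(1+o(1))p_j(1-p_j)$. Since $|\CI_j|=2\kappa|C_j|$, equation \eqref{eq:quant} gives the stated length bound for the random index $j$, with probability at least $1/2-\alpha-o(1)$. Some fixed $p$ attains at least this average. Under that $p$, the expected fraction of features $j\le J_0$ satisfying the bound is at least $1/2-\alpha-o(1)$, and so is the probability that one exists. \qed

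\end{document}
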